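\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{expl}[theorem]{Example}
\newtheorem*{definition}{Definition}
\newcommand{\rs}{\mathbin{\upharpoonright}}
\newcommand{\wid}{\operatorname{wd}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}
\title{The Turing Degrees of Coupled Random Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Turing degree of a Martin-L\"of random sequence does not reveal which computable, nondegenerate coin produced it. We show that the two degrees of a \emph{coupled} random pair reveal a great deal. To each positive probability measure $\alpha$ on a product of two finite alphabets we attach a finite \emph{signature}. It records whether $\alpha$ has proportional rows, whether it has proportional columns, and which prime tensor factors remain when these are merged. For computable, positive $\alpha$ and $\beta$, we prove that the $\alpha$-random pairs and the $\beta$-random pairs realize the same pairs of Turing degrees if the signatures agree, and no common pair of degrees otherwise. It follows that, among pairs that are random for computable, positive measures on $\Sigma\times\Sigma$, the two degrees determine the mutual dimension if and only if $|\Sigma|\le 4$.

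For computable, positive $\alpha$ and $\beta$ we also prove that some $\alpha$-random pair computes a $\beta$-random pair, each side working alone, if and only if every $\alpha$-random pair does. This happens exactly when $\alpha$ can simulate $\beta$ non-interactively with arbitrarily small error.
\end{abstract}

\section{Introduction}
For a single sequence, the Turing degrees take little notice of the underlying probability measure. By a theorem of Zvonkin and Levin \cite{ZL} and Kautz \cite{Kautz}, every noncomputable sequence that is Martin-L\"of random for a computable measure is Turing equivalent to one that is random for the fair coin. In particular, the degree of a sequence of biased coin tosses does not determine its effective dimension.

Case and Lutz \cite{CL} studied pairs $(R_1,R_2)$ whose symbols are drawn, position by position, from a joint distribution $\alpha$. They proved that the mutual dimension of such a coupled random pair is the normalized Shannon mutual information of $\alpha$. This suggests a question. \emph{How much of $\alpha$ can be recovered from the Turing degrees of $R_1$ and $R_2$? Can the mutual dimension be recovered?} The join of $R_1$ and $R_2$ can be recoded into fair coin tosses, but here each sequence must be recoded without access to the other.

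Earlier work gives only partial information. Levin \cite{Levin} observed that a sequence of coin tosses and a noisy copy of it almost surely compute no common noncomputable sequence, so their degrees have the same infimum as those of independent sequences. Case \cite{Case} proved data processing inequalities for mutual dimension under reductions whose use or yield is bounded. Those inequalities say nothing about unrestricted reductions, which can change mutual dimension by padding. We know of no earlier result that distinguishes two dependent, positive joint distributions by the degrees of their Martin-L\"of random pairs.

Our main result, Theorem \ref{main}, answers the question for all computable, positive $\alpha$ on finite alphabets. The two degrees determine the \emph{signature} of $\alpha$ and nothing else. Section 2 defines the signature and shows that measures with equal signatures yield the same pairs of degrees. Measures with zero entries are outside the scope of the classification.

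Section 3 treats reductions in one direction. For computable, positive measures, we show that these exist exactly when one measure can simulate the other \emph{non-interactively}. This notion goes back to G\'acs and K\"orner \cite{GK} and Witsenhausen \cite{Wit}, and has since been studied extensively \cite{KA,GKS,DMN}. One consequence is a data processing inequality, with no bound on the use, for the correlated fair bits considered in \cite{CL}.

Section 4 contains most of the work. It shows that Turing equivalences between the members of a \emph{single} $\alpha$-random pair and a single $\beta$-random pair force an exact factorization of finite measures. The closest results of this kind that we know concern secure non-interactive reductions \cite{ANP,KMN,BMNP}, where junta theorems turn approximate protocols into exact ones. Those protocols succeed with high probability, whereas our reductions may be defined only on sets of measure zero.

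Section 5 assembles the classification and determines the alphabets on which mutual dimension is an invariant of the two degrees. It also derives a statement that does not involve computability. The infinite powers of two positive joint distributions are either isomorphic by separate recodings of the two sides, or remain mutually singular under all such recodings. Functions of two variables were classified up to separate recodings by Vershik \cite{Ver}, but the infinite power of a dependent distribution has no density with respect to its marginals to which that classification could be applied.

\section{Prime Factors of Couplings}
All alphabets are finite and nonempty. We write $\lambda$ for the empty string, $\sqsubseteq$ for the prefix relation, $x\rs n$ for the first $n$ symbols of $x$, and $[w]$ for the cylinder of a string $w$. The symbols of a sequence $x$ are $x_0,x_1,\ldots$, and $x_I=(x_i)_{i\in I}$. Entropy $\cH$, mutual information $\cI$, and Kullback--Leibler divergence $\cD$ use natural logarithms. Distances between probability measures are in total variation.

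\begin{definition}
A \emph{coupling} on $A\times B$ is a probability measure $\alpha$ with $\alpha(a,b)>0$ for all $a\in A$ and $b\in B$. Its marginals are $\alpha_1$ and $\alpha_2$, and $\cI(\alpha)$ is the mutual information between its two coordinates.
\end{definition}

Positivity is thus part of the word ``coupling'' throughout. For a sequence $\vec\alpha=(\alpha^{(0)},\alpha^{(1)},\ldots)$ of couplings on $A\times B$, let $\mu[\vec\alpha]$ be their product measure on $A^\infty\times B^\infty$. A pair is \emph{$\vec\alpha$-random} if it is Martin-L\"of random for $\mu[\vec\alpha]$. When every $\alpha^{(n)}$ equals $\alpha$, we write $\mu[\alpha]$ and say \emph{$\alpha$-random}. See \cite{DH} for background.

\begin{definition}
We write $(S_1,S_2)\preceq(R_1,R_2)$ if $S_1\le_T R_1$ and $S_2\le_T R_2$. We write $(S_1,S_2)\approx(R_1,R_2)$ if $S_1\equiv_T R_1$ and $S_2\equiv_T R_2$.
\end{definition}

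For $S,T\in\Sigma^\infty$ with $|\Sigma|\ge2$, the mutual dimensions $mdim(S:T)$ and $Mdim(S:T)$ are the lower and upper limits of
\[
\frac{K(T\rs n)-K(T\rs n\mid S\rs n)}{n\log_2|\Sigma|},
\]
where $K$ is Kolmogorov complexity.

\begin{theorem}[Case and Lutz \cite{CL}]\label{cl}
Let $\vec\alpha$ be a computable sequence of couplings on $\Sigma\times\Sigma$ with limit $\alpha$, possibly having zero entries. Both mutual dimensions of every $\vec\alpha$-random pair equal $\cI(\alpha)/\ln|\Sigma|$.
\end{theorem}

We also use two standard facts, both of which can be found in \cite{BP}.

\begin{theorem}[\cite{ZL,Kautz}]\label{lk}
Let $\mu$ be a computable probability measure on a sequence space.
\begin{enumerate}
\item A Turing functional that is defined $\mu$-almost everywhere sends each $\mu$-random sequence to a sequence that is random for the image of $\mu$.
\item If $\mu$ is atomless and has full support, then it is isomorphic to the fair coin measure by mutually inverse Turing functionals that are defined almost everywhere.
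\end{enumerate}
\end{theorem}

Two couplings are \emph{isomorphic}, written $\cong$, if they differ by a bijection of the first alphabets and a bijection of the second alphabets. If $\alpha$ is on $A\times B$ and $\beta$ is on $A'\times B'$, their \emph{tensor product} is the coupling
\[
(\alpha\otimes\beta)\big((a,a'),(b,b')\big)=\alpha(a,b)\beta(a',b')
\]
on $(A\times A')\times(B\times B')$. We say that $\alpha$ \emph{divides} $\gamma$ if $\gamma\cong\alpha\otimes\beta$ for some $\beta$.

\begin{definition}
Two distinct symbols of $A$ are \emph{twins} if their rows in the matrix $\alpha$ are proportional. Twins in $B$ are defined using columns. A coupling is \emph{reduced} if it has no twins, and \emph{trivial} if both alphabets are singletons. It is \emph{prime} if it is reduced, nontrivial, and not isomorphic to a tensor product of two nontrivial couplings.
\end{definition}

A tensor product is reduced if and only if both factors are. The following coordinates turn tensor products into direct sums.

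\begin{definition}
A \emph{chart} for $\alpha$ consists of maps $a\mapsto\bar a$ and $b\mapsto\bar b$ into some $\mathbb R^d$, whose images $\bar A$ and $\bar B$ each affinely span $\mathbb R^d$, such that
\begin{equation}\label{chart}
\alpha(a,b)=F(a)G(b)\,e^{\langle\bar a,\bar b\rangle}
\end{equation}
for some positive functions $F$ and $G$.
\end{definition}

Fix $a_0\in A$ and $b_0\in B$. Condition (\ref{chart}) is equivalent to
\[
\langle\bar a-\bar a_0,\bar b-\bar b_0\rangle=\ln\frac{\alpha(a,b)\alpha(a_0,b_0)}{\alpha(a,b_0)\alpha(a_0,b)}.
\]
Up to translations, then, a chart is a rank factorization of the matrix on the right. Hence charts exist, and any two differ by translations and a substitution $(\bar a,\bar b)\mapsto(T\bar a,(T^\top)^{-1}\bar b)$ with $T$ invertible.

Distinct symbols have the same image in a chart exactly when they are twins. The image of $\alpha$ on $\bar A\times\bar B$ again has the form (\ref{chart}), so it is reduced. We call it the \emph{reduction} $\bar\alpha$ of $\alpha$. If $p(a)$ and $p'(b)$ are the conditional probabilities of $a$ and $b$ within their classes of twins, then
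\begin{equation}\label{split}
\alpha(a,b)=\bar\alpha(\bar a,\bar b)\,p(a)\,p'(b).
\end{equation}
In particular, $\cI(\bar\alpha)=\cI(\alpha)$.

The next lemma is an auxiliary fact of a familiar type. Its method, showing that two decompositions commute, is that of the refinement theorems of Chang, J\'onsson, and Tarski \cite{CJT}.

\begin{lemma}\label{refine}
If $\gamma$ is reduced and $\gamma\cong\phi_1\otimes\phi_2\cong\psi_1\otimes\psi_2$ for couplings $\phi_i,\psi_j$, then there are couplings $\gamma_{ij}$ with $\phi_i\cong\gamma_{i1}\otimes\gamma_{i2}$ and $\psi_j\cong\gamma_{1j}\otimes\gamma_{2j}$.
\end{lemma}

\begin{proof}
Identify the alphabets $A,B$ of $\gamma$ with their images in a chart, and let $(a,b)$ have law $\gamma$. Concatenating charts for $\phi_1$ and $\phi_2$ gives a chart for $\gamma$. By uniqueness of charts, there are complementary linear projections $P_1,P_2$ such that $A=P_1A+P_2A$ and the pairs $(P_ia,P_i^\top b)$ are independent, with laws isomorphic to $\phi_i$. Let $Q_1,Q_2$ be the corresponding projections for $\psi_1,\psi_2$.

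The convex hull of $A$ is the direct sum of the convex hulls of $P_1A$ and $P_2A$. Each of its edges is therefore parallel to the range of $P_1$ or of $P_2$, and likewise to the range of $Q_1$ or of $Q_2$. The edge directions span $\mathbb R^d$ and are eigenvectors of all four projections, so the projections commute.

Put $Z_{ij}=(P_iQ_ja,(P_iQ_j)^\top b)$. Up to relabeling each side, row $i$ of the array $(Z_{ij})$ is $(P_ia,P_i^\top b)$, and column $j$ is $(Q_ja,Q_j^\top b)$. The columns are independent, so the two entries of each row are independent, and vice versa. Take $\gamma_{ij}$ to be the law of $Z_{ij}$.
\end{proof}

Every reduced coupling is a tensor product of primes, by induction on its size. By Lemma \ref{refine}, a prime that divides a product of reduced couplings divides one of them. This gives the following.

\begin{corollary}\label{euclid}
Let $\gamma$ be reduced and $n\ge1$. Up to isomorphism, the primes dividing $\gamma^{\otimes n}$ are exactly those occurring in any one prime factorization of $\gamma$.
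\end{corollary}

\begin{definition}
The \emph{signature} of a coupling $\alpha$ on $A\times B$ consists of the set of isomorphism classes of primes dividing $\bar\alpha$, a bit telling whether $A$ contains twins, and a bit telling whether $B$ contains twins.
\end{definition}

\begin{expl}\label{rho}
For $\rho\in(-1,1)$, let $\pi_\rho$ be the coupling of two fair bits that agree with probability $(1+\rho)/2$. If $\rho\ne0$, then $\pi_\rho$ is prime, and $\pi_\rho\cong\pi_\sigma$ if and only if $|\rho|=|\sigma|$. The coupling $\pi_0$ has twins on both sides and a trivial reduction.
\end{expl}

We end the section with the easy half of the classification.

\begin{theorem}\label{suff}
If couplings $\alpha$ and $\beta$ have the same signature, then there are measure isomorphisms $\Phi$ and $\Psi$ between the corresponding marginals of $\mu[\alpha]$ and $\mu[\beta]$ such that $\Phi\times\Psi$ maps $\mu[\alpha]$ to $\mu[\beta]$. If $\alpha$ and $\beta$ are also computable, then every $\alpha$-random pair is $\approx$-equivalent to a $\beta$-random pair.
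\end{theorem}

\begin{proof}
We recode $\mu[\alpha]$, separately on each side, into a measure that depends only on the signature. Replace $x\in A^\infty$ by the sequence $\bar x$ of its twin classes together with, for each class, the subsequence of symbols of $x$ in that class. Do the same for $y\in B^\infty$. By (\ref{split}), these subsequences are i.i.d.\ sequences, independent of one another and of $(\bar x,\bar y)$. On a side without twins they are constant, and we discard them. On a side with twins they jointly have an atomless product law of full support, and we convert them to fair coin tosses.

After $\bar\alpha$ is factored, $(\bar x,\bar y)$ consists of infinitely many independent samples of each prime in the signature. Rearrange these samples into a fixed order, in the same way on both sides. The resulting measure depends only on the signature. Compose this recoding with the inverse of the one for $\beta$.

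If $\alpha$ and $\beta$ are computable, then by Theorem \ref{lk}(2) all these maps and their inverses can be taken to be Turing functionals defined almost everywhere. They are mutually inverse on random sequences, and Theorem \ref{lk}(1) finishes the proof.
\end{proof}

\section{Reductions between Coupled Random Pairs}
A reduction that works on one random pair may diverge almost everywhere. We deal with this by truncating preimages before their measure becomes too large, as in Miller and Yu \cite{MY}, and by iterating effectively open sets, as in Ku\v cera \cite{Kuc}. The argument of this section is a simple model for that of section 4. We begin with a well-known fact.

\begin{observation}\label{slow}
Let $\mu$ be computable. If the uniformly c.e.\ open sets $G_j$ all contain one $\mu$-random point, then $\mu(G_j)\ge j^{-2}$ for all large $j$.
\end{observation}

\begin{proof}
Let $G_j^*$ be the union of those finite stages of $G_j$ whose measure is less than $j^{-2}$. These sets form a Solovay test, and $G_j^*=G_j$ whenever $\mu(G_j)<j^{-2}$.
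\end{proof}

From now on, we represent a Turing functional by a computable map $\Phi$ on strings that preserves $\sqsubseteq$ and satisfies $|\Phi(u)|\le|u|$. For infinite $x$, the value $\Phi(x)$ is the finite or infinite limit of the strings $\Phi(x\rs r)$.

\begin{lemma}\label{local}
Let $\vec\alpha$ and $\vec\beta$ be computable sequences of couplings. Suppose that $(S_1,S_2)\preceq(R_1,R_2)$, where $(R_1,R_2)$ is $\vec\alpha$-random and $(S_1,S_2)$ is $\vec\beta$-random. For all $\epsilon>0$ and $j_0$, there are $i\ge j_0$ and functions $f,g$, each depending on finitely many positions, all at least $j_0$, such that the law of $(f(x),g(y))$ under $\mu[\vec\alpha]$ is within $\epsilon$ of $\beta^{(i)}$.
\end{lemma}

\begin{proof}
Assume $\epsilon<1$. Let $\mu=\mu[\vec\alpha]$ and $\nu=\mu[\vec\beta]$, and let $\Phi,\Psi$ be the reductions. For a pair $z=(u,v)$ of strings of equal length, put
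\[
W_r(z)=\{(x,y): u\sqsubseteq\Phi(x\rs r),\ v\sqsubseteq\Psi(y\rs r)\}.
\]
The function $z\mapsto\mu(\bigcup_rW_r(z))$ is a lower semicomputable semimeasure. By the Levin--Schnorr theorem, there is an integer $C$ such that this function is less than $C\nu(z)$ on every prefix $z$ of $(S_1,S_2)$. Let $W(z)$ be the union of those $W_r(z)$ whose measure is less than $C\nu(z)$.

For each cylinder $[w]$, compute an integer $N\ge(|w|+1)\ln(2C/\mu(w))$, and set
\[
G(w)=[w]\cap\bigcup_{|z|=|w|+N}W(z).
\]
Let $G_0$ be the whole space. Given $G_j$, effectively partition it into cylinders $[w]$ with $|w|\ge j$, and let $G_{j+1}$ be the union of the sets $G(w)$. Every $G_j$ contains $(R_1,R_2)$, so $\mu(G_j)$ does not decay exponentially, by Observation \ref{slow}. Hence there are arbitrarily long $w$ with $\mu(G(w))\ge(1-\epsilon/2)\mu(w)$.

Conditioned on such a $G(w)$, the output $z$ has law at most $2C\nu/\mu(w)$. Its divergence from $\nu$ is therefore at most $\ln(2C/\mu(w))$. Divergence from a product measure is at least the sum of the divergences of the coordinates. So some coordinate $i\ge|w|$ has divergence at most $1/(|w|+1)$ from $\beta^{(i)}$.

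Let $f(x)$ and $g(y)$ be the symbols of $\Phi(x)$ and $\Psi(y)$ at position $i$, with fixed default values if these are undefined. By Pinsker's inequality, their joint law given $[w]$ is within $\epsilon/2+|w|^{-1/2}$ of $\beta^{(i)}$. On $[w]$ they are measurable functions of the positions from $|w|$ on, and we may approximate them by functions of finitely many of these positions.
\end{proof}

\begin{definition}
A coupling $\alpha$ on $A\times B$ \emph{simulates} a coupling $\beta$ on $A'\times B'$ if, for every $\epsilon>0$, there are $n$, $f:A^n\to A'$, and $g:B^n\to B'$ such that the image of $\alpha^{\otimes n}$ under $f\times g$ is within $\epsilon$ of $\beta$.
\end{definition}

\begin{theorem}\label{nis}
For computable couplings $\alpha$ and $\beta$, the following are equivalent.
\begin{enumerate}
\item Some $\alpha$-random pair has a $\beta$-random pair $\preceq$-below it.
\item Every $\alpha$-random pair has a $\beta$-random pair $\preceq$-below it.
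\item $\alpha$ simulates $\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly 2 implies 1, and 1 implies 3 by Lemma \ref{local}. Assume 3. For each $j$, search for a simulation with error less than $2^{-j-1}\min\beta$, and apply these simulations to consecutive disjoint blocks of an $\alpha$-random pair. By Theorem \ref{lk}(1), the output is $\vec\gamma$-random, where $\vec\gamma$ is computable, its entries are bounded away from zero, and the squared Hellinger distances from $\gamma^{(j)}$ to $\beta$ are summable. Under these conditions $\vec\gamma$ and $\beta$ have the same random pairs, by the effective form of Kakutani's theorem \cite{Kak} due to van Lambalgen \cite{vL} and Vovk \cite{Vovk}.
\end{proof}

\begin{corollary}\label{dpi}
Let $(\rho_n)$ and $(\sigma_n)$ be computable, convergent sequences of numbers in $(-1,1)$. If $(R_1,R_2)$ is $(\pi_{\rho_n})$-random, $(S_1,S_2)$ is $(\pi_{\sigma_n})$-random, and $(S_1,S_2)\preceq(R_1,R_2)$, then
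\[
mdim(S_1:S_2)\le mdim(R_1:R_2).
\]
\end{corollary}

\begin{proof}
By tensorization of maximal correlation \cite{Wit}, functions of the two sides that depend only on positions $n\ge j_0$ have correlation coefficient at most $\sup_{n\ge j_0}|\rho_n|$ in absolute value. Lemma \ref{local} thus gives $|\lim\sigma_n|\le|\lim\rho_n|$. The mutual information of two fair bits increases with the absolute value of their correlation, so Theorem \ref{cl} applies.
\end{proof}

\section{Equivalences between Coupled Random Pairs}
Throughout this section, $\alpha$ and $\beta$ are computable couplings on $A\times B$ and $A'\times B'$, with fixed charts in $\mathbb R^d$ and $\mathbb R^{d'}$. We assume that an $\alpha$-random pair $(R_1,R_2)$ and a $\beta$-random pair $(S_1,S_2)$ satisfy
\[
\Phi(R_1)=S_1,\quad\Phi^-(S_1)=R_1,\quad\Psi(R_2)=S_2,\quad\Psi^-(S_2)=R_2
\]
for four Turing functionals. We will show that the signatures agree.

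The idea is to change one symbol of the first sequence. This multiplies the conditional likelihood of the second sequence by a known factor, and the same must be nearly true after recoding. Such an identity forces the recoding of the symbol to be affine in the charts. The affine maps obtained from the two sides then split off $\bar\alpha$ as a factor of a power of $\bar\beta$. Our first task is to find cylinders on which the functionals behave well enough for this argument.

Write $\mu=\mu[\alpha]$ and $\nu=\mu[\beta]$. Let $\mu_x=\prod_i\alpha(\cdot\mid x_i)$ be the law of $y$ given $x$, and let $\nu(v\mid u)=\prod_{i<|v|}\beta(v_i\mid u_i)$ when $|u|\ge|v|$. Every definition and statement below has a \emph{mirror image}, obtained by exchanging the two sides.

For $v\in B'^*$, put
\[
V_r(v)=\{y\in B^\infty: v\sqsubseteq\Psi(y\rs r)\text{ and }\Psi^-(v)\sqsubseteq y\},\qquad V(v)=\bigcup_rV_r(v).
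\]
Membership in $V_r(v)$ depends only on $y\rs r$. These sets increase with $r$, decrease as $v$ is extended, and are disjoint for incomparable $v$. Let $y'$ be the finite or infinite sequence whose finite prefixes are the $v$ with $y\in V(v)$, and define $x'$ by the mirror image. Then $R_1'=S_1$ and $R_2'=S_2$.

\begin{lemma}\label{bounded}
There is an integer $C>1$ such that $\mu_{R_1}(V(v))<C\nu(v\mid S_1)$ for every finite prefix $v$ of $S_2$.
\end{lemma}

\begin{proof}
Let $O_j$ be the set of $(S,T)\in A'^\infty\times B'^\infty$ such that
\[
\mu_{\Phi^-(S)}(V_r(v))>2^j\nu(v\mid S)
\]
for some $v\sqsubseteq T$ and some finite $r\le|\Phi^-(S)|$. The left side uses only $r$ symbols of $\Phi^-(S)$, so these sets are well defined and uniformly c.e.\ open. For fixed $S$, the minimal such $v$ have disjoint sets $V(v)$, and hence their probabilities $\nu(v\mid S)$ sum to at most $2^{-j}$. Thus $\nu(O_j)\le2^{-j}$, and $(S_1,S_2)$ lies outside some $O_j$.
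\end{proof}

Fix a $C$ that also works for the mirror image. For $|v|\le|x'|$, let $V^x(v)$ be the union of the sets $V_r(v)$ over all $r$ such that
\[
\mu_x(V_r(u))<C\nu(u\mid x')\quad\text{for every }u\sqsubseteq v.
\]
For $|v|>|x'|$, let $V^x(v)=\emptyset$. The sets $V^x(v)$ decrease as $v$ is extended, and the relation $y\in V^x(v)$ is c.e.\ open in $(x,y)$, uniformly in $v$. If $y\in V^x(v)$ and $|v|=m$, define
\[
h_m(x,y)=\frac{\mu_x(V^x(v))}{\nu(v\mid x')}\in(0,C].
\]
Note that $h_0=1$.

\begin{definition}
A pair $(x,y)$ is \emph{alive at $m$} if $h_m(x,y)$ and its mirror image are both defined. For $\epsilon>0$, let $\tau_0=0$, and let $\tau_{j+1}$ be the least $m>\tau_j$ at which $h_m$ is defined and $|\ln h_m-\ln h_{\tau_j}|\ge\epsilon$. The \emph{$\epsilon$-jumps} of $(x,y)$ are the finite times among $\tau_1,\tau_2,\ldots$ and their mirror images.
\end{definition}

By Lemma \ref{bounded}, $(R_1,R_2)$ is alive at every $m$. The next estimate is a variant of Dubins's inequality \cite{Dub}.

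\begin{lemma}\label{jumps}
Let $T_\epsilon$ be the number of $\epsilon$-jumps. There is a constant $c_\epsilon$ such that, for every event $G$ of positive measure,
\[
\int_GT_\epsilon\,d\mu\le c_\epsilon\,\mu(G)\ln\frac2{\mu(G)}.
\]
\end{lemma}

\begin{proof}
Fix $x$. Let $Z_m=1/h_m$ where this is defined, and $Z_m=0$ elsewhere. If $|v|=m$ and $V^x(v)\neq\emptyset$, then the $\mu_x$-integral of $Z_m$ over $V^x(v)$ is $\nu(v\mid x')$, and that of $Z_{m+1}$ is no larger. So $(Z_m)$ is a nonnegative supermartingale for the filtration generated by the sets $V^x(v)$.

Let $\eta=1/\cosh(\epsilon/2)<1$. We have $\sqrt z\le\eta(1+z)/2$ whenever $|\ln z|\ge\epsilon$. Applying this to $z=Z_{\tau_{j+1}}/Z_{\tau_j}$ and using optional stopping gives, by induction,
\[
\int_{\{\tau_j<\infty\}}\sqrt{Z_{\tau_j}}\,d\mu_x\le\eta^j.
\]
Since $Z_{\tau_j}\ge1/C$, it follows that $\mu(\tau_j<\infty)\le\sqrt C\eta^j$. The same holds for the mirror image, so the integral in the lemma is at most $2\sum_{j\ge1}\min\{\mu(G),\sqrt C\eta^j\}$.
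\end{proof}

We now attach parameters to each cylinder $[w]\subseteq A^\infty\times B^\infty$. Let $\Delta=|A|+|B|+|A'|+|B'|$. Fix a rational $\theta\in(0,1)$ such that
\[
\sum_{b\in B'}\sqrt{\beta(b\mid a)\beta(b\mid\tilde a)}\le\theta
\]
whenever $a,\tilde a\in A'$ are distinct and not twins, and such that the mirror image holds too. For $w\ne\lambda$, compute positive integers $\Gamma,k,q,N,n$, in this order, with
\begin{gather*}
\Gamma\ge\frac{C}{\mu(w)\min\alpha},\qquad \Gamma\theta^k\le\frac1{|w|},\qquad
q\ge\Delta k|w|\ln\big((\Gamma+1)(2k|w|+1)\big),\\
N=\Delta^q|w|,\qquad n=|w|+N.
\end{gather*}
For $w=\lambda$, let $n=1$. For $(x,y)\in[w]$, the times at which $n$ symbols have been decoded are
\begin{gather*}
s(x)=\min\{j\le|x'|:|\Phi^-(x'\rs j)|\ge n\},\\
t(y)=\min\{j\le|y'|:|\Psi^-(y'\rs j)|\ge n\},
\end{gather*}
where $\min\emptyset=\infty$. Both are at least $n$. Put $m(x,y)=\max\{s(x),t(y)\}$ and
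\[
G(w)=\{(x,y)\in[w]: m(x,y)<\infty\text{ and }(x,y)\text{ is alive at }m(x,y)\}.
\]

The set $G(w)$ is c.e.\ open, uniformly in $w$. Effectively partition it into cylinders $[w^+]$, the \emph{children} of $w$, such that $m=m(x,y)$, $x'\rs m$, and $y'\rs m$ are constant on each $[w^+]$ and $|w^+|\ge m$. Starting from $\lambda$, this defines a tree of \emph{nodes}.

For a node $w\ne\lambda$, let $m_0\le|w|$ be the constant value on $[w]$ of its parent's function $m$. The \emph{window} of a pair $(x,y)\in G(w)$ is the interval $(m_0,m(x,y)]$. The windows of a pair at different levels of the tree are disjoint.

\begin{lemma}\label{calm}
For every $\epsilon>0$ there are arbitrarily long nodes $w$ such that, with probability at least $1-\epsilon$ given $[w]$, the pair $(x,y)$ lies in $G(w)$ and has no $\epsilon$-jump in its window.
\end{lemma}

\begin{proof}
Let $G_j$ be the union of the cylinders of the nodes at level $j$. These sets decrease and contain $(R_1,R_2)$, so $\mu(G_j)\ge j^{-2}$ for large $j$. Suppose that the conclusion fails at all sufficiently long nodes. Sum the measures of the exceptional sets over levels $j,\ldots,2j-1$. Each pair leaves the tree at most once, and each jump lies in at most one window. Hence, for large $j$,
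\[
\epsilon j\,\mu(G_{2j})\le\mu(G_j)+\int_{G_j}T_\epsilon\,d\mu=O(\mu(G_j)\ln j),
\]
by Lemma \ref{jumps}. Then $\mu(G_{2j})\le\mu(G_j)/8$ for all large $j$, which contradicts $\mu(G_j)\ge j^{-2}$.
\end{proof}

Nothing after this point needs to be effective. Choose a sequence of nodes from Lemma \ref{calm} with $\epsilon\to0$ and $|w|\to\infty$. All asymptotic notation refers to this sequence, all statements concern its sufficiently late terms, and ``w.h.p.'' means with probability $1-o(1)$. By Markov's inequality, an event that holds w.h.p.\ also has conditional probability $1-o(1)$ given any random variable, outside a set of values of probability $o(1)$.

Draw $(x,y)$ from $\mu(\cdot\mid[w])$, and independently draw $l$ uniformly from the $N$ positions in $[|w|,n)$. Let $P_x$ be the law of $y$ given $x$. For $a\in A$ and $b\in B$, let $x^a$ and $y^b$ be obtained by writing $a$ and $b$ at position $l$. The laws of $(x^a,y,l)$ and $(x,y^b,l)$ are at most $1/\min\alpha$ times the law of $(x,y,l)$. So \emph{whatever holds w.h.p.\ for $(x,y,l)$ also holds w.h.p.\ for all these modifications}. Put
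\[
m^a=\min\{m(x,y),m(x^a,y)\}=\max\{t(y),\min\{s(x),s(x^a)\}\}.
\]
Where both symbols exist, let
\[
\delta_i^a=\overline{(x^a)'_i}-\overline{x'_i}\in\mathbb R^{d'}.
\]
We abbreviate $\overline{x'_i}$ to $\bar x'_i$, and similarly for other symbols and tuples.

\begin{lemma}\label{likelihood}
There are numbers $\kappa(x,l,a)$ such that w.h.p., for every $a\in A$,
\begin{equation}\label{llr}
\sum_{i<m^a}\ln\frac{\beta(y'_i\mid(x^a)'_i)}{\beta(y'_i\mid x'_i)}
=\ln\frac{\alpha(y_l\mid a)}{\alpha(y_l\mid x_l)}+\kappa(x,l,a)+o(1),
\end{equation}
and fewer than $k$ positions $i<m^a$ have $\delta^a_i\ne0$.
\end{lemma}

\begin{proof}
Fix $x,l,a$ with $s(x)$ and $s(x^a)$ finite. Let $\mathcal T$ be the prefix-free set of minimal strings $v$ satisfying $|v|\ge\min\{s(x),s(x^a)\}$ and $|\Psi^-(v)|\ge n$. W.h.p., both $(x,y)$ and $(x^a,y)$ satisfy the conclusion of Lemma \ref{calm}. In that case $v=y'\rs m^a$ belongs to $\mathcal T$, and $y\in V^x(v)\cap V^{x^a}(v)$.

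The prefix $y\rs n$ is constant on $V(v)$. Therefore
\begin{equation}\label{exact}
\frac{\mu_{x^a}(V(v))}{\mu_x(V(v))}=\frac{\alpha(y_l\mid a)}{\alpha(y_l\mid x_l)},
\end{equation}
and $\mu_x$, $\mu_{x^a}$, and $P_x$ agree after conditioning on $V(v)$. The ratios
\[
\frac{\mu_x(V^x(v))}{\mu_x(V(v))}\quad\text{and}\quad\frac{\mu_{x^a}(V^{x^a}(v))}{\mu_{x^a}(V(v))}
\]
are thus conditional probabilities of events that hold w.h.p. Hence both are $1-o(1)$ w.h.p.

There is no jump in either window, so $\ln h_{m^a}$ is within $2\epsilon$ of $\ln h_{m_0}$ at both $(x,y)$ and $(x^a,y)$. Since $y'\rs m_0$ is constant on $[w]$, the value $h_{m_0}(x,y)$ depends only on $x$. Combining these facts with (\ref{exact}) gives (\ref{llr}), with $\kappa=\ln h_{m_0}(x,y)-\ln h_{m_0}(x^a,y)$.

For the second claim, the bound $h_m\le C$ and the choice of $\Gamma$ give
\[
P_x\big(V^x(v)\cap V^{x^a}(v)\big)\le\Gamma\sqrt{\nu(v\mid x')\,\nu(v\mid(x^a)')}
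\]
whenever the intersection is nonempty. Suppose that $i^*$ is the $k$th position with $\delta^a_i\ne0$. By the Cauchy--Schwarz inequality, the sum of these square roots over a prefix-free set of strings longer than $i^*$ is at most their sum over all strings of length $i^*+1$. The latter sum factors over positions and is at most $\theta^k$. Finally, $\Gamma\theta^k=o(1)$.
\end{proof}

The bound $k$ depends on $w$. We next show that, outside an exceptional set that does not depend on $l$, only boundedly many positions change, and that they change linearly. The exceptional set is found by an entropy increment, as in the pinning arguments of \cite{Mon,RT}. For a vector $e$ and a finite set $X$ of vectors, write
\[
\wid_e(X)=\max_{u\in X}\langle e,u\rangle-\min_{u\in X}\langle e,u\rangle.
\]
This width is additive under sums of sets.

\begin{lemma}\label{affine}
There are sets $H(x)\subseteq\mathbb N$ of size at most $q$, and a set of \emph{good} pairs $(x,l)$ of probability $1-o(1)$, with the following property. Each good pair has a set $I\subseteq[0,|x'|)$ of size $O(1)$ and an affine map
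\[
g(v)=c+\sum_{i\in I}M_i^\top v_i,
\]
where the $M_i:\mathbb R^d\to\mathbb R^{d'}$ are nonzero linear maps, such that the following hold. (We put $M_i=0$ for $i\notin I$.)
\begin{enumerate}
\item Up to renaming positions, $g$ belongs to a finite list independent of $w$. It maps the measure $\prod_{i\in I}\bar\beta(\cdot\mid\bar x'_i)$ to $\bar\alpha(\cdot\mid\bar x_l)$. Also, $\bar x'_i+M_i(\bar A-\bar x_l)\subseteq\bar A'$ for $i\in I$.
\item Given $(x,l)$, the law of $\bar y'_I$ is within $o(1)$ of $\prod_{i\in I}\bar\beta(\cdot\mid\bar x'_i)$.
\item Given $(x,l)$, w.h.p.\ we have $I\subseteq[0,m(x,y))$, $\bar y_l=g(\bar y'_I)$, and
\[
\delta_i^a=M_i(\bar a-\bar x_l)\quad\text{for all $a\in A$ and all $i<m^a$ outside $H(x)$.}
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We first construct $H(x)$. Fix $x$, pad $x'$ to an infinite sequence if necessary, and let $\nu^x=\prod_i\beta(\cdot\mid x'_i)$. Define a random sequence $z\in B'^\infty$ as follows. If $(x,y)\in G(w)$, copy $y'\rs m(x,y)$ and draw the remaining symbols independently from $\nu^x$. Otherwise draw all of $z$ from $\nu^x$. The strings $v$ that can be copied form a prefix-free set, and each is copied with probability at most $\Gamma\nu(v\mid x')$. So the law of $z$ is at most $(\Gamma+1)\nu^x$.

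Using quantiles, partition $\mathbb N\cup\{\infty\}$ into at most $2k|w|+1$ intervals, each of which is a singleton or contains $t(y)$ with $P_x$-probability at most $1/(k|w|)$. Let $\zeta$ be the interval containing $t(y)$. For finite $H\subseteq\mathbb N$, put
\[
\cD_H=\cD\big(\operatorname{law}(\zeta,z_H)\,\big\|\,\operatorname{law}(\zeta)\times\nu^x_H\big).
\]
Then
\[
\cD_H=\cD(\operatorname{law}(z_H)\,\|\,\nu^x_H)+\cI(\zeta;z_H)\le\ln\big((\Gamma+1)(2k|w|+1)\big).
\]
Starting from $H=\emptyset$, repeatedly add a set of at most $\Delta k$ positions that increases $\cD_H$ by more than $1/|w|$, taking the first such set in a fixed enumeration. The process stops at a set $H=H(x)$ of size at most $q$.

Let $\xi=(\zeta,z_H)$. By the chain rule,
\begin{equation}\label{pin}
\cD\big(\operatorname{law}(\xi,z_E)\,\big\|\,\operatorname{law}(\xi)\times\nu^x_E\big)\le1/|w|
\end{equation}
whenever $E\cap H=\emptyset$ and $|E|\le\Delta k$. Since the symbols of $y$ are independent under $P_x$, we also have
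\begin{equation}\label{little}
\sum_{|w|\le l<n}\cI(y_l;\xi)\le\cH(\xi)=O(q)=o(N).
\end{equation}

Next we condition on $(x,l,\xi)$. Let $D^a$ consist of the first $k$ positions with $\delta^a_i\ne0$, or all of them if there are fewer. This set depends only on $(x,l)$. Unless $\zeta$ is a non-singleton interval meeting $D^a$, an event of probability at most $1/|w|$, the triple $(x,l,\zeta)$ determines $D^a\cap[0,m^a)$. Put
\[
I^a=(D^a\setminus H)\cap[0,m^a),\qquad I=\bigcup_aI^a,
\]
and let $e^a_i=\delta^a_i$ for $i\in I^a$ and $e^a_i=0$ otherwise.

Apply (\ref{pin}) with $E=\bigcup_aD^a\setminus H$, together with (\ref{little}), Pinsker's inequality, and Lemma \ref{likelihood}. W.h.p.\ the triple $(x,l,\xi)$ is \emph{typical}, in the following sense. It determines all the sets $D^a\cap[0,m^a)$. Given the triple, $z_I$ has law within $o(1)$ of $\nu^x_I$, and $y_l$ has law within $o(1)$ of $\alpha(\cdot\mid x_l)$. Finally, given the triple, w.h.p.\ $(x,y)\in G(w)$ and the conclusions of Lemma \ref{likelihood} hold.

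Fix a typical triple. In (\ref{llr}), terms with $\delta^a_i=0$ vanish, and terms with $i\in H$ are determined by the triple. Writing the other terms in the charts, we obtain constants $\kappa^a$ such that, with conditional probability $1-o(1)$,
\begin{equation}\label{linear}
\sum_{i\in I}\langle e^a_i,\bar z_i\rangle=\langle\bar a-\bar x_l,\bar y_l\rangle+\kappa^a+o(1)\qquad\text{for all }a\in A.
\end{equation}
Under $\nu^x$, the left side is a sum of $|I^a|$ independent, nonconstant variables whose laws come from a fixed finite list. It lies w.h.p.\ in a union of $|B|$ intervals of length one. The Berry--Esseen theorem therefore gives $|I^a|=O(1)$, and so $|I|=O(1)$.

Each $v\in(\bar B')^I$ now occurs as $\bar z_I$ with probability bounded away from zero. So some value $g(v)\in\bar B$ of $\bar y_l$ satisfies (\ref{linear}) with $\bar z_I=v$. This value is unique, because the vectors $\bar a-\bar x_l$ span $\mathbb R^d$. Subtracting the equations for $v$ and $\tilde v$ gives
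\begin{equation}\label{differences}
\sum_{i\in I}\langle e^a_i,v_i-\tilde v_i\rangle=\langle\bar a-\bar x_l,g(v)-g(\tilde v)\rangle.
\end{equation}
There is no error term here, since both sides range over a fixed finite set.

The differences $v-\tilde v$ span $(\mathbb R^{d'})^I$. By (\ref{differences}), every linear relation among the vectors $\bar a-\bar x_l$ therefore holds among the tuples $(e^a_i)_{i\in I}$. Hence $e^a_i=M_i(\bar a-\bar x_l)$ for linear maps $M_i$, which are nonzero for $i\in I$, and $g$ has the stated form. The inclusion in part 1 holds because $e^a_i$ is $0$ or $\delta^a_i$.

There are only finitely many possibilities for $g$ and $\bar x'_I$, up to renaming positions. The image under $g$ of the product measure in part 1 is within $o(1)$ of $\bar\alpha(\cdot\mid\bar x_l)$, so it equals that measure. In particular, $g$ maps $(\bar B')^I$ onto $\bar B$.

It remains to remove the dependence on $\xi$. Maximizing both sides of (\ref{differences}) gives
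\[
\sum_{i\in I^a}\wid_{\delta^a_i}(\bar B')=\wid_{\bar a-\bar x_l}(\bar B).
\]
Every summand is positive, and $I^a$ is an initial segment of $D^a\setminus H$. So $(x,l)$ determines $I^a$, and hence $I$ and the $M_i$. It also determines $c$, since the range of $g$ is $\bar B$.

Call $(x,l)$ good if the triple is typical with conditional probability $1-o(1)$. Parts 2 and 3 follow by averaging over $\xi$, because $z$ and $y'$ agree below $m(x,y)$ on $G(w)$.
\end{proof}

This is already enough to recover the two bits of the signature.

\begin{lemma}\label{twins}
If $A$ contains twins, then so does $A'$.
\end{lemma}

\begin{proof}
Suppose that $a_1,a_2\in A$ are twins and that $A'$ has none. When $x_l\in\{a_1,a_2\}$, let $a$ be the other twin. The map $x\mapsto x^a$ is then an involution that distorts probabilities by a bounded factor. So the event
\[
x_l\in\{a_1,a_2\}\quad\text{and}\quad s(x^a)\le s(x)<\infty
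\]
has probability bounded away from zero.

On this event, apart from probability $o(1)$, Lemma \ref{affine}(3) says that $(x^a)'$ and $x'$ agree at all positions below $s(x^a)$ outside $H(x)$. Thus some sequence $u$, obtained from $x'$ by changing symbols in $H(x)$, satisfies $x^a\rs n\sqsubseteq\Phi^-(u)$. For fixed $x$ there are at most $\Delta^q$ such sequences $u$, and each serves at most one $l$. The event therefore has probability at most $\Delta^q/N+o(1)=o(1)$, a contradiction.
\end{proof}

To compare the two sides, we need a form of reverse hypercontractivity due to Mossel, Oleszkiewicz, and Sen \cite{MOS}. We include a short proof. Let $\mu_1,\mu_2$ be the marginals of $\mu$.

\begin{lemma}[\cite{MOS}]\label{reverse}
There is a constant $c>0$ such that $\mu(U\times V)\ge(\mu_1(U)\mu_2(V))^c$ for all Borel sets $U\subseteq A^\infty$ and $V\subseteq B^\infty$. The same constant works for $\mu(\cdot\mid[w])$ and its marginals.
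\end{lemma}

\begin{proof}
There is a $c$ such that any probability measures $p$ on $A$ and $p'$ on $B$ are the marginals of a probability measure $\gamma$ with
\[
\cD(\gamma\,\|\,\alpha)\le c\big(\cD(p\,\|\,\alpha_1)+\cD(p'\,\|\,\alpha_2)\big).
\]
Indeed, if the sum on the right is small, take $\gamma=\alpha+p\times p'-\alpha_1\times\alpha_2$, bound its divergence by the $\chi^2$ divergence, and use Pinsker's inequality. Otherwise take $\gamma=p\times p'$, whose divergence is at most $\ln(1/\min\alpha)$.

For nonempty clopen $U,V$, generate $\mu_1(\cdot\mid U)$ and $\mu_2(\cdot\mid V)$ one position at a time, joining the two conditional laws of the next symbol in this way. By the chain rule, the resulting measure has divergence at most $-c\ln(\mu_1(U)\mu_2(V))$ from $\mu$. It is supported on $U\times V$, so its divergence is at least $-\ln\mu(U\times V)$. Borel sets follow by approximation. The last assertion holds because $\mu(\cdot\mid[w])$ is a shifted copy of $\mu$.
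\end{proof}

Denote the objects supplied by the mirror image of Lemma \ref{affine} by $H^*(y)$, $J$, $L_i$, and $f(u)=c'+\sum_{i\in J}L_i^\top u_i$.

\begin{lemma}\label{agree}
W.h.p., $I=J$, the map $\sum_{i\in I}M_i^\top L_i$ is the identity, and
\begin{equation}\label{move}
\overline{(y^b)'_i}=\bar y'_i+L_i(\bar b-\bar y_l)\qquad\text{for all }i\in I\text{ and }b\in B.
\end{equation}
\end{lemma}

\begin{proof}
Fix $x$ and a position $i$. Suppose that $(x,l)$ is good and $i\in I$. Under the product measure in Lemma \ref{affine}, the conditional expectation of $g(v)$ given $v_i$ is not constant. So under $P_x$, the law of $(\bar y_l,\bar y'_i)$ is within $o(1)$ of one of finitely many dependent laws, and $\cI(y_l;y'_i)$ is bounded away from zero. On the other hand, counting ``undefined'' as an extra value of $y'_i$,
\[
\sum_l\cI(y_l;y'_i)\le\ln(|B'|+1).
\]
Hence $i\in I$ for only $O(1)$ values of $l$. It follows that $I$ meets $H^*(y)$ with probability $O(q/N)=o(1)$.

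Apply Lemma \ref{affine}(3) to $(x,y,l)$ and to $(x,y^b,l)$. W.h.p., all of $I$ lies below $\min\{m(x,y),m(x,y^b)\}$, so the mirror image of that statement gives (\ref{move}). We also obtain
\[
\bar b-\bar y_l=g\big(\overline{(y^b)'_I}\big)-g(\bar y'_I)=\sum_{i\in I\cap J}M_i^\top L_i(\bar b-\bar y_l)
\]
for every $b$. Thus $\sum_{i\in I\cap J}M_i^\top L_i$ is the identity.

A translate of $L_i\bar B$ lies in $\bar B'$, and $g$ maps $(\bar B')^I$ onto $\bar B$. So for every $e\in\mathbb R^d$,
\begin{align*}
\wid_e(\bar B)&\le\sum_{i\in I\cap J}\wid_e(M_i^\top L_i\bar B)\le\sum_{i\in I\cap J}\wid_e(M_i^\top\bar B')\\
&\le\sum_{i\in I}\wid_e(M_i^\top\bar B')=\wid_e(\bar B).
\end{align*}
If $i\in I\setminus J$, then $M_i^\top\bar B'$ has width zero in every direction. This is impossible, since $M_i\ne0$ and $\bar B'$ affinely spans $\mathbb R^{d'}$. Hence $I\subseteq J$, and the mirror argument gives $J\subseteq I$.
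\end{proof}

\begin{lemma}\label{divides}
The coupling $\bar\alpha$ divides a tensor power of $\bar\beta$.
\end{lemma}

\begin{proof}
By averaging, fix $l$ so that the conclusions of Lemmas \ref{affine} and \ref{agree} and their mirror images hold w.h.p.\ over $(x,y)$. Now $I$ and $g$ depend only on $x$, while $J$ and $f$ depend only on $y$.

We first show that each of these takes a single value w.h.p. If $I$ did not, then along a subsequence its values could be divided into two classes, each of probability bounded away from zero. Since $I=J$ w.h.p., the same would hold for $J$. By Lemma \ref{reverse}, $I$ would lie in the first class and $J$ in the second with probability bounded away from zero, a contradiction. So we may regard $I=J$ as fixed.

Suppose next that, along a subsequence, two maps $g_1\ne g_2$ from the finite list each occur with probability bounded away from zero. By parts 2 and 3 of Lemma \ref{affine}, the set
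\[
V=\{y:\bar y_l=g_1(\bar y'_I)\ne g_2(\bar y'_I)\}
\]
also has probability bounded away from zero. So does $\{x:g=g_2\}\times V$, by Lemma \ref{reverse}, and this contradicts part 3. Thus $g$, and likewise $f$, may be regarded as fixed.

Let $\gamma=\bar\beta^{\otimes I}$, a coupling on $\mathbf A\times\mathbf B=(\bar A')^I\times(\bar B')^I$. Write $M=(M_i)_{i\in I}$ and $L=(L_i)_{i\in I}$. Then $g(v)=c+M^\top v$, $f(u)=c'+L^\top u$, and $M^\top L$ and $L^\top M$ are the identity. Define
\[
f^\perp(u)=u-Mf(u),\qquad g^\perp(v)=v-Lg(v).
\]

By the mirror image of Lemma \ref{affine}(2), each $u\in\mathbf A$ occurs as $\bar x'_I$ with probability bounded away from zero. So it occurs for some good $x$ that has the fixed $I$ and $g$ and satisfies $\bar x_l=f(u)$. Part 1 then shows that $u+M(\bar a-f(u))\in\mathbf A$ for every $a\in A$. At this point $f$ takes the value $\bar a$, and $f^\perp$ takes the value $f^\perp(u)$. Hence $(f,f^\perp)$ is a bijection from $\mathbf A$ onto $\bar A\times f^\perp(\mathbf A)$. Similarly, $(g,g^\perp)$ is a bijection from $\mathbf B$ onto $\bar B\times g^\perp(\mathbf B)$.

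The vectors $L^\top f^\perp(u)=-c'$ and $M^\top g^\perp(v)=-c$ are constant. Therefore
\[
\langle u,v\rangle=\langle f(u),g(v)\rangle+\langle f^\perp(u),g^\perp(v)\rangle-\langle f(u),c\rangle-\langle c',g(v)\rangle.
\]
By (\ref{chart}), there are positive functions $F$ and $G$ with
\begin{equation}\label{almost}
\gamma(u,v)=F(u)G(v)\,\bar\alpha(f(u),g(v))\,e^{\langle f^\perp(u),g^\perp(v)\rangle}.
\end{equation}

Fix $b\in B$. Adding a vector in the range of $L$ does not change $g^\perp$. So by (\ref{move}), $g^\perp(\bar y'_I)$ agrees w.h.p.\ with a function of $y^b$. Given $x$, the sequence $y^b$ is independent of $\bar y_l$, which agrees w.h.p.\ with $g(\bar y'_I)$. Choose a good $x$ as above for which both agreements have conditional probability $1-o(1)$, and put $u_0=\bar x'_I$. By Lemma \ref{affine}(2), the joint law of $g$ and $g^\perp$ under $\gamma(\cdot\mid u_0)$ is within $o(1)$ of a product measure. This law comes from a fixed finite list, so it is a product measure. By part 1,
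\[
\gamma(v\mid u_0)=\bar\alpha(g(v)\mid f(u_0))\,p(g^\perp(v))
\]
for some $p$.

Comparing with (\ref{almost}) shows that $G(v)$ depends only on $g^\perp(v)$. By the mirror argument, $F(u)$ depends only on $f^\perp(u)$. Now (\ref{almost}) exhibits $\gamma$ as the tensor product of $\bar\alpha$ and a coupling on $f^\perp(\mathbf A)\times g^\perp(\mathbf B)$.
\end{proof}

\section{Mutual Dimension and Turing Degrees}
For a computable coupling $\alpha$, let
\[
\mathrm{DEG}(\alpha)=\{(\deg_TR_1,\deg_TR_2):(R_1,R_2)\text{ is $\alpha$-random}\}.
\]
We can now prove the classification.

\begin{theorem}\label{main}
Let $\alpha$ and $\beta$ be computable, positive probability measures, each on a product of two finite alphabets.
\begin{enumerate}
\item If their signatures are equal, then $\mathrm{DEG}(\alpha)=\mathrm{DEG}(\beta)$.
\item If their signatures differ, then $\mathrm{DEG}(\alpha)\cap\mathrm{DEG}(\beta)=\emptyset$.
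\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 follows from Theorem \ref{suff}. If the two sets meet, then the hypothesis of section 4 holds. By Lemma \ref{divides} and Corollary \ref{euclid}, every prime dividing $\bar\alpha$ divides $\bar\beta$. By Lemma \ref{twins} and its mirror image, $\beta$ has twins on each side on which $\alpha$ does. The hypothesis is symmetric in $\alpha$ and $\beta$, so the signatures are equal.
\end{proof}

\begin{expl}
Let $0<\sigma<\rho<1$ be computable. The couplings
\[
\pi_\rho,\qquad\pi_\rho\otimes\pi_\rho,\qquad\pi_\rho\otimes\pi_\sigma,\qquad\pi_\rho\otimes\pi_0
\]
all simulate one another, since each side can add noise using positions that the other side ignores. By Theorem \ref{nis}, every random pair of any of these four kinds computes random pairs of the other three. By Theorem \ref{main}, the first two have the same pairs of degrees, and no other two of them share a pair of degrees. So the classification is strictly finer than mutual simulation.
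\end{expl}

We now answer the question about mutual dimension. By Theorem \ref{cl}, $mdim$ and $Mdim$ coincide for the pairs considered here.

\begin{corollary}\label{invariant}
Let $\Sigma$ and $\Sigma'$ have at least two symbols. Suppose that $(R_1,R_2)$ and $(S_1,S_2)$ are random for computable, positive measures $\alpha$ on $\Sigma\times\Sigma$ and $\beta$ on $\Sigma'\times\Sigma'$, and that $(R_1,R_2)\approx(S_1,S_2)$. If $|\Sigma|=2$, or if $|\Sigma|=|\Sigma'|\le4$, then
\[
mdim(R_1:R_2)=mdim(S_1:S_2).
\]
For every alphabet $\Sigma=\Sigma'$ with at least five symbols, this equality can fail.
\end{corollary}

\begin{proof}
The signatures of $\alpha$ and $\beta$ are equal. Suppose first that $|\Sigma|=2$. If $\bar\alpha$ is trivial, then so is $\bar\beta$, and both mutual dimensions are zero. Otherwise $\alpha$ is prime, so $\beta\cong\alpha^{\otimes j}$ for some $j\ge1$. Then $\cI(\beta)=j\cI(\alpha)$ and $|\Sigma'|=2^j$, and Theorem \ref{cl} gives the equality.

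Now suppose that $|\Sigma|=|\Sigma'|\le4$. A prime has at least two symbols on each side, so $\bar\alpha$ and $\bar\beta$ each have at most two prime factors. If they are not isomorphic, then one is a prime $\pi$ and the other is $\pi\otimes\pi$. In that case $\pi$ has two symbols on each side and $|\Sigma|=4$. Exactly one of $\alpha$ and $\beta$ then has twins, a contradiction. Hence $\bar\alpha\cong\bar\beta$, and $\cI(\alpha)=\cI(\beta)$.

Finally, let $|\Sigma|\ge5$. Obtain $\alpha$ from $\pi_{1/2}$, and $\beta$ from $\pi_{1/2}\otimes\pi_{1/2}$, by splitting one symbol on each side into enough equally likely twins to reach $|\Sigma|$ symbols. The signatures agree, but $\cI(\beta)=2\cI(\alpha)>0$.
\end{proof}

We conclude with the measure-theoretic form of the classification. It is a dichotomy in the manner of Kakutani's \cite{Kak}, in which each side may be recoded arbitrarily.

\begin{corollary}\label{dichotomy}
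Let $\alpha$ and $\beta$ be positive probability measures on $A\times B$ and $A'\times B'$, not necessarily computable. If their signatures are equal, then $\mu[\alpha]$ and $\mu[\beta]$ are isomorphic by a map of the form $\Phi\times\Psi$. Otherwise, the image of $\mu[\alpha]$ under $\Phi\times\Psi$ is singular to $\mu[\beta]$ for all Borel injections $\Phi$ into $A'^\infty$ and $\Psi$ into $B'^\infty$ that are defined on Borel sets of full marginal measure.
\end{corollary}

\begin{proof}
The first statement is in Theorem \ref{suff}. For the second, suppose that the image measure has an absolutely continuous part of mass $p>0$. By Lusin's theorem, there are compact sets $X$ and $Y$ with $\mu[\alpha](X\times Y)>1-p$ on which $\Phi$ and $\Psi$ are continuous. These restrictions are homeomorphisms onto their images. So they and their inverses are induced by monotone maps on strings.

Let $O$ be an oracle that computes these four maps, $\alpha$, and $\beta$. The pairs whose images are $\beta$-random relative to $O$ have $\mu[\alpha]$-measure at least $p$. One of them therefore lies in $X\times Y$ and is $\alpha$-random relative to $O$. Computability entered section 4 only through the effectively open sets in Lemmas \ref{bounded} and \ref{calm}, so the whole argument applies relative to $O$. It shows that the signatures are equal.
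\end{proof}

\end{document}
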